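# The Price of Polynomial Time in Causal Transfer under Sensor-Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Etesami and Geiger (2020) study learning from demonstrations recorded through a known, imperfect sensor. They give an exponential-time description of all mechanisms consistent with the data, and a cheap proxy whose Kullback–Leibler (KL) error is at most a conditional mutual information. We ask how much of the accuracy of the former a polynomial-time method can keep. All variables are finite, and the observed distribution is known exactly.

Suppose there are $k$ actions and the data determine the demonstrator's policy up to KL error $\varepsilon$. Assuming $\mathrm{NP}\ne\mathrm{RP}$, the best error that can be guaranteed in polynomial time is $\Theta(\sqrt\varepsilon\log k)$ for $\varepsilon\le1/e$. For $\varepsilon\ge1/e$ it is exactly $\log k$, the guarantee of uniform guessing. As $k\to\infty$ we find the exact curve, which is the inverse of a Poisson channel capacity and shows that the threshold $1/e$ is sharp in this limit. Maximum conditional entropy attains the upper bounds. The same results hold for learning action-effects.

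## 1 Introduction

**Motivation.** When demonstrations are recorded by sensors other than the demonstrator's own, many policies can explain the same data. Etesami and Geiger (2020), henceforth EG, offer two remedies. One enumerates the corners of the set of explanations, which can take exponential time. The other averages the observed policy over the sensor noise. This is fast, but it can be poor even when the data leave little doubt about the policy.

One would like a method that is fast, and accurate whenever the data allow accuracy. The following example shows the obstacle.

**Example 1 (Rare cues).** In ordinary traffic a driver chooses uniformly among $k$ maneuvers. For each maneuver, the recordings leave open whether up to a fraction $\lambda$ of its occurrences were instead triggered by a rare cue specific to it. One policy suits all these explanations: obey a cue when there is one, and randomize otherwise. Its KL error is $O(\lambda^2)$, since the explanations tilt the behavior in ordinary traffic only slightly. An imitator that cannot tell which states are cues may lose about $\lambda\log k$.

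We show that the cues can be implied by the data and still be infeasible to find. We also show that, for large $k$, this example is asymptotically the worst case.

**Main tasks, approach and contributions.** Let $r$ be the least KL error that unlimited computation can guarantee from the given data. In the finite, population-level model of EG, our contributions are:

- A polynomial-time proxy, based on maximum conditional entropy, keeps the guarantee of EG and also has error $O(\sqrt r\log k)$, up to an arbitrarily small tolerance (Proposition 1).
- Unless $\mathrm{NP}=\mathrm{RP}$, this rate is optimal for all $k\ge2$ and $r\le1/e$. The upper and lower bounds have the same leading constant as $k\to\infty$ (Proposition 2, Corollary 1).
- Under the same assumption, no polynomial-time method improves the bounds of EG by an additive constant in the worst case. This holds even when the bounds are about $\log k$ and $r$ is about $1/e$ (Proposition 2).
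- Under the same assumption, with two actions and $\ell$ states, the optimal error cannot be attained within a factor $\ell^{c/\log\log\ell}$, for some $c>0$ (Corollary 2).

Proofs are in the supplement below.

## 2 Related work

*Causal imitation.* Later work on mismatched sensors gives conditions for imitability (Zhang, Kumor and Bareinboim 2020) and for identification from noisy proxies (Bo and Ghassami 2026). We know of no earlier computational lower bound for the model of EG, and no earlier guarantee in terms of $r$.

*Robust prediction.* Maximizing conditional entropy minimizes worst-case log loss (Grünwald and Dawid 2004; Farnia and Tse 2016). That principle is our algorithm. What is new is its analysis for worst-case *excess* log loss, and its optimality among efficient methods.

*Hardness.* Fiechtner and Blanchet (2025) show that evaluating worst-case regret over a Wasserstein ball is NP-hard. Fotakis et al. (2021) show hardness of fitting a Gaussian to coarse data. Bellare and Rogaway (1995) use interactive proofs to show that quadratic programs are hard to approximate. These results concern evaluating an objective or fitting a model. In our problem a consistent model is easy to find, a good predictor is promised to exist, and any predictor may be returned.

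*Proof systems.* Our reduction uses a probabilistically checkable proof (PCP) with the recursive structure of Dinur et al. (2011) and Dinur, Harsha and Kindler (2015). It borrows the arithmetization of Ben-Sasson and Sudan (2008) and the quotienting step of Ben-Sasson et al. (2020). We need the proof to be unique, as in canonical PCPs (Goldreich and Sudan 2006; Paradise 2020), but at very small error, so we give a construction. Decoding from a weak predictor follows the view of extractors as codes (Ta-Shma and Zuckerman 2004).

## 3 Background

**Conventions.** Logarithms are natural. For a nonnegative array $P(a,x)$ with $k$ rows, let $P(x)=\sum_aP(a,x)$ and let $|P|$ be its total mass. For a policy $\pi(a|x)$, put
$$H(P)=\sum_{a,x}P(a,x)\log\frac{P(x)}{P(a,x)},\qquad L(P,\pi)=\sum_{a,x}P(a,x)\log\frac1{\pi(a|x)},$$
and $D(P,\pi)=L(P,\pi)-H(P)\ge0$. If $P$ is a distribution, then $H(P)=H_P(A|X)$, and $D(P,\pi)$ is the expected KL divergence of $P(\cdot|x)$ from $\pi(\cdot|x)$.

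The function $H$ is concave, homogeneous and monotone, and $0\le H(P)\le|P|\log k$. If a distribution is written as $P=\sum_iP_i$, conditioning on the index $i$ gives
$$\sum_iH(P_i)\le H(P)\le\sum_iH(P_i)+\sum_i|P_i|\log\frac1{|P_i|}.\tag{1}$$
Splitting off the common part of two distributions at total variation distance at most $t\le1/2$ therefore gives
$$|H(P)-H(P')|=O(t\log(k/t)).\tag{2}$$

## 4 Setting and problem formulation

### 4.1 Model

The demonstrator sees $X$, which has $\ell$ values, and takes one of $k\ge2$ actions $A$. We see $A$ and a reading $Y$ drawn from a known sensor $W(y|x)$. The imitator will see $X$. In the notation of EG, $X$ is $Y_D$ and $Y$ is $Y_S$.

An *instance* consists of rational tables $W$ and $Q(a,y)$, where $Q$ is the observed distribution. Its *solution set*, assumed nonempty, is
$$\mathcal S=\Big\{P\ge0:\ \sum_xP(a,x)W(y|x)=Q(a,y)\ \text{ for all }a,y\Big\}.$$
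The average-based proxy of EG is $\tilde\pi(a|x)=\sum_yQ(a|y)W(y|x)$. Their Proposition 4 states that
$$D(P,\tilde\pi)\le I_P(A;X|Y)\le H_P(X|Y).\tag{3}$$

### 4.2 Problem formulation

**Task 1 (Imitation).** Given $(W,Q)$, output a table $\pi$ with small $\max_{P\in\mathcal S}D(P,\pi)$.

The optimal value is the *radius*
$$r=\min_\pi\max_{P\in\mathcal S}D(P,\pi).$$
Since $D$ is convex in $P$, the radius can be approached in exponential time from the corners that EG enumerate. Their proxy has no guarantee in terms of $r$. For example, let $A=X$ be uniform and let $W$ be invertible but very noisy. Then $r=0$, while $D(P,\tilde\pi)$ is almost $\log k$.

**Task 2 (Action-effect).** Approximate $P(Z|X,A)$, for an outcome $Z$, from $P(Z,A,Y)$ and the sensor.

This is Task 1 with $Z$ in place of $A$, the pair $(X,A)$ in place of $X$, and a sensor that passes $A$ on. The first bound in (3) then becomes Proposition 2 of EG. Conversely, Task 1 is Task 2 with a single action. All our results therefore apply to Task 2, with $k$ the number of outcomes.

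## 5 Basic step: exchanging actions

The equations defining $\mathcal S$ do not couple different actions. If $P,P'\in\mathcal S$, then every *hybrid*, which takes each row $a$ from either $P$ or $P'$, also lies in $\mathcal S$. We apply the following lemma to random hybrids.

**Lemma 1.** *Let $\mathbf P$ be a random element of $\mathcal S$ with mean $M$, and let $\bar\pi(a|x)=M(a|x)$. Then*
$$\mathbb E\,D(\mathbf P,\bar\pi)=H(M)-\mathbb E\,H(\mathbf P)\le r.$$

Put $\psi(t)=t\log t$ and $\operatorname{Ent}(Z)=\mathbb E\psi(Z)-\psi(\mathbb EZ)$. A variable that equals $1-\lambda$ with probability $g$, and $1$ otherwise, has $\operatorname{Ent}$ equal to
$$j_g(\lambda)=g\psi(1-\lambda)-\psi(1-g\lambda)=\sum_{i\ge2}\frac{(g-g^i)\lambda^i}{i(i-1)}.$$
For $\lambda\in[0,1]$ define
$$C(\lambda)=\max_{0\le g\le1}j_g(\lambda).$$
This is the capacity of a Poisson channel whose intensity lies in $[1-\lambda,1]$ (Kabanov 1978; Davis 1980). The series shows that $C$ is continuous, convex and strictly increasing, with
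$$\lambda^2/8\le C(\lambda)\le\lambda^2/e,\qquad C(1)=1/e.$$
Let $\Lambda$ be its inverse, extended by $\Lambda(\varepsilon)=1$ for $\varepsilon\ge1/e$. Then $\Lambda$ is concave and $\Lambda(\varepsilon)\le\sqrt{8\varepsilon}$. For $\varepsilon\le1/e$ we also have $\Lambda(\varepsilon)\ge\sqrt{e\varepsilon}$.

## 6 What polynomial time achieves

> **Algorithm 1 (Maximum conditional entropy).**
> **Input:** $W$, $Q$ and a tolerance $\xi\in(0,1)$.
> **Output:** a policy $\hat\pi$ that minimizes $\max_{P\in\mathcal S}L(P,\pi)$ to within $\xi/2$, among policies with all entries at least $\xi/(4k)$.

**Proposition 1.** *Algorithm 1 runs in time polynomial in the input length and $\log(1/\xi)$. For every $P\in\mathcal S$, the quantity $D(P,\hat\pi)-\xi$ is at most each of*

1. $I_P(A;X|Y)$,
2. $\sqrt{8r}\,\log(ek)+2r$,
3. $\Lambda(r)\log k+\sqrt{8\log k}+\log(3\log k)$.

The algorithm does not need to know $r$, and no bound depends on the number of states.

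## 7 What polynomial time cannot achieve

### 7.1 The lower bound

**Proposition 2.** *There is a constant $c>0$ with the following property. Let $k\ge2$ be an integer, and let $\lambda\in(0,1]$ and $\delta\in(0,1)$ be rational. They may be constants or functions of $n$ computable in time $n^{O(1)}$, provided $k/\delta\le n^{c/\log\log n}$ for large $n$.*

*For all large $n$ there are a sensor $W_n$, computable in time $n^{O(1)}$ and with $n\le\ell\le n^{O(1)}$ states, and a family $\mathcal P_n$ of distributions $P(A,X)$ such that:*

**(a)** *Every $P\in\mathcal P_n$ yields an instance of radius at most $C(\lambda)+\delta$.*

**(b)** *Every $P\in\mathcal P_n$ has $I_P(A;X|Y)\le\lambda\log k+\delta$. If $\lambda=1$, then also $H_P(X|Y)\le\log k+\delta$.*

**(c)** *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time method, given $W_n$ and the exact observed distribution, returns with probability at least $1/2$ a policy satisfying*
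$$D(P,\pi)\le\lambda\log k-\delta$$
*for all large $n$ and all $P\in\mathcal P_n$.*

By (b) and (c), the average-based proxy is optimal among efficient methods on this family, in the worst case and up to $2\delta$. For $\lambda=1$, both bounds in (3) are tight in this sense, although unlimited computation achieves error $1/e+\delta$.

Assuming $\mathrm{NP}\ne\mathrm{RP}$, the two propositions determine the best efficient guarantee. Let $G_k(\varepsilon)$ be the infimum of all $G$ for which some randomized polynomial-time method achieves $\max_{P\in\mathcal S}D(P,\pi)\le G$, with probability at least $1/2$, on every instance with $k$ actions and radius at most $\varepsilon$.

**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For all $k\ge2$ and $\varepsilon>0$,*
$$\Lambda(\varepsilon)\log k\le G_k(\varepsilon)\le\Lambda(\varepsilon)\log k+O(\sqrt{\log k}).$$
*For $\varepsilon\le1/e$,*
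$$\sqrt{e\varepsilon}\,\log k\le G_k(\varepsilon)\le\sqrt{8\varepsilon}\,\log(ek)+2\varepsilon.$$
*For $\varepsilon\ge1/e$, $G_k(\varepsilon)=\log k$.*

Since $\Lambda(\varepsilon)<1$ for $\varepsilon<1/e$, one can beat guessing by a constant factor for all large $k$ exactly when $\varepsilon<1/e$.

**Corollary 2.** *There is $c'>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time method guarantees error at most $\ell^{c'/\log\log\ell}\,r$. This holds already for $k=2$.*

### 7.2 Hiding the cues

To realize Example 1, we need a linear system whose solutions all consist of one hidden point plus diffuse noise.

**Lemma 2.** *Let $n$ be large, $m=\lceil\log\log n\rceil$ and $d=\lceil n^{1/m}\rceil$. In time $n^{O(1)}$ one can construct sets $R$ and $V$ with $|R|\ge n$, an integer matrix $B$ with columns indexed by $R\times V$, and, for each 3-CNF formula $\Phi$ on $n$ variables, an integer vector $b_\Phi$. The system $Bu=b_\Phi$ includes the equations $\sum_vu(\rho,v)=1$ for $\rho\in R$.*

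*If $\Phi$ has exactly one satisfying assignment, then there are elements $v^*_\rho\in V$ such that:*

**(i)** *The vector $u^*(\rho,v)=\mathbf 1[v=v^*_\rho]$ solves the system.*

**(ii)** *For every solution $u\ge0$, all but a $1/d$ fraction of the $\rho\in R$ satisfy $u(\rho,v)<1/d$ for all $v\ne v^*_\rho$.*

**(iii)** *Given distributions $g(\rho,\cdot)$ on $V$ with $\mathbb E_\rho\,g(\rho,v^*_\rho)\ge1/d$, one can find the assignment in polynomial time with probability at least $1/2$.*

The sensor will enforce this system and hash its solutions. Hashing turns the diffuse part into ordinary traffic and the hidden point into the cues.

## 8 Conclusions

In the finite model, and assuming $\mathrm{NP}\ne\mathrm{RP}$, efficient methods pay a square root and a factor $\log k$ over what the data permit. Maximum conditional entropy pays no more than this.

Our bounds concern the KL direction used in (3), not the reverse direction that EG also consider. The exact value of $G_k(\varepsilon)$ for fixed $k$ and $\varepsilon<1/e$ remains open.

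---

## Supplement

### A Proofs of Lemma 1 and Proposition 1

**Lemma 1.** We have $\mathbb E\,D(\mathbf P,\pi)=L(M,\pi)-\mathbb E\,H(\mathbf P)$. This is minimized by $\bar\pi$, and it is at most $r$ for a policy that attains the radius. ∎

**The algorithm.** The objective is convex and Lipschitz on its domain, and linear programming supplies its values and subgradients. The ellipsoid method therefore gives the stated running time.

Let $P'$ maximize $H$ on $\mathcal S$. Exchange minimum and maximum by the minimax theorem, and answer each $P$ with $(1-\xi/4)P(a|x)+\xi/(4k)$. This shows that the optimal value is at most $H(P')+\xi/2$. Hence
$$D(P,\hat\pi)\le H(P')-H(P)+\xi,$$
and it remains to bound $H(P')-H(P)$.

**First bound.** Under every member of $\mathcal S$, the variables $A,X,Y$ form a Markov chain. So $H(P')\le H_Q(A|Y)$, and $H_Q(A|Y)-H(P)=I_P(A;X|Y)$.

**Second bound.** Put $M=(P+P')/2$, $\Delta=(P'-P)/2$ and $\bar\pi=M(a|x)$. Entries with $M(a,x)=0$ are omitted throughout. For independent uniform signs $s_a$, consider the hybrid
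$$\mathbf P(a,x)=M(a,x)+s_a\Delta(a,x).$$
Write $u=\mathbf P(a,x)$ and $v=\bar\pi(a|x)\mathbf P(x)$. The standard inequality
$$u\log\frac uv-u+v\ge\frac{3(u-v)^2}{2(u+2v)}$$
bounds each term of $D(\mathbf P,\bar\pi)=\sum_{a,x}\big(u\log\frac uv-u+v\big)$ from below. Moreover,
$$\mathbb E[s_a(u-v)]=\Delta(1-\bar\pi),\qquad\mathbb E[u+2v]=3M.$$
Cauchy–Schwarz and Lemma 1 now give
$$\sum_{a,x}\frac{\Delta^2(1-\bar\pi)^2}{M}\le2r.\tag{4}$$

Lemma 1, applied to a uniform choice between $P$ and $P'$, gives $D(P,\bar\pi)\le2r$. Thus
$$H(P')-H(P)\le L(P',\bar\pi)-L(P,\bar\pi)+2r=2\sum_{a,x}\Delta\log\frac1{\bar\pi}+2r.$$
We have $\log(1/\bar\pi)\le(1-\bar\pi)\log(e/\bar\pi)$. By (4) and Cauchy–Schwarz, the last sum is at most
$$\sqrt{2r}\,\big(\mathbb E_M\log^2(e/\bar\pi)\big)^{1/2}.$$
The function $t\mapsto\log^2(et)$ is increasing and concave on $[1,\infty)$, and $\mathbb E_M[1/\bar\pi]\le k$. So this expression is at most $\sqrt{2r}\log(ek)$, as required.

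**Third bound.** The bound exceeds $\log k$ when $k=2$, so let $k\ge3$ and $\eta=1/\log k$. Call $(a,x)$ *light* if
$$P(a,x)<P'(a,x)\le\eta P'(x),$$
and put $\lambda=\sum_{\text{light}}(P'-P)$.

Fix $g\in(0,1)$. Let $\mathbf P$ take each row from $P$ with probability $g$ and from $P'$ otherwise, independently. Fix a state $x$ and write $q=\mathbf P(\cdot,x)$. Its contribution to $H(\mathbf P)$ is
$$h(q)=\psi(|q|)-\sum_a\psi(q_a).$$
Let $\tilde q$ be $q$ with its light coordinates replaced by their means. By concavity,
$$h(\mathbb Eq)-\mathbb Eh(q)\ge\mathbb Eh(\tilde q)-\mathbb Eh(q)=\sum_{a\text{ light}}\operatorname{Ent}(q_a)-\mathbb E\operatorname{Ent}\big(|q|\ \big|\ \text{other coordinates}\big).$$

Let $w$ be the $P'$-mass of the light coordinates at $x$. Given the other coordinates, $|q|$ has mean at least $(1-g)w$ and variance at most $(1-g)\eta P'(x)w$. Since $\operatorname{Ent}(Z)\le\operatorname{Var}(Z)/\mathbb EZ$, the subtracted term is at most $\eta P'(x)$.

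For a light coordinate, $\operatorname{Ent}(q_a)=P'\,j_g(1-P/P')$, evaluated at $(a,x)$. Sum over $x$, and apply Lemma 1 and then Jensen's inequality, using $j_g(0)=0$:
$$r+\eta\ge\sum_{\text{light}}P'\,j_g(1-P/P')\ge j_g(\lambda).$$
This holds for every $g$, so
$$\lambda\le\Lambda(r+\eta)\le\Lambda(r)+\sqrt{8\eta}.$$

Finally, split $P'$ into three parts: $\min(P,P')$, the light part of $(P'-P)_+$, and the rest. The third part has at most $1/\eta$ nonzero entries at each state. By (1) and monotonicity,
$$H(P')\le H(P)+\lambda\log k+\log(1/\eta)+\log3.$$
Substituting the bound on $\lambda$ finishes the proof. ∎

### B Proofs of Proposition 2 and its corollaries

**Parameters.** For a large absolute constant $c_1$, set
$$T=\lceil(c_1\log k/\delta)^2\rceil,\qquad\gamma=1/T,\qquad K=kT,\qquad\zeta=\delta/(4k).$$
We choose $c_1$ so that every error term $O(\gamma\log(k/\gamma))$ below is at most $\delta/8$. If $c$ is small enough, the number $d$ of Lemma 2 satisfies
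$$K/d\le\gamma^2,\qquad\zeta^3/K\ge1/d.\tag{5}$$

**Hashing.** Embed $V$ in $\mathbb Z_p$, for a prime $p\in[K|V|,2K|V|]$. Let $\mathcal H$ be the family of maps
$$h(v)=((\alpha v+\beta)\bmod p)\bmod K,$$
indexed by $\alpha,\beta\in\mathbb Z_p$. For every $u\ge0$ on $V$,
$$\mathbb E_h\sum_{\sigma\in\mathbb Z_K}\Big|\sum_{v:h(v)=\sigma}u(v)-\frac{|u|}K\Big|\le2\sqrt K\,\|u\|_2.\tag{6}$$
This is the leftover hash lemma (Impagliazzo, Levin and Luby 1989). By pairwise independence, the variances of the inner sums total at most $\|u\|_2^2$. The nonuniformity of $h(v)$ contributes at most $|u|K/p\le\|u\|_2$.

**States.** Actions are $a\in\{0,\dots,k-1\}$. The states are grouped into cells of two kinds.

- Each $(\rho,h)\in R\times\mathcal H$ is a *main cell*, with states $(\rho,h,\sigma)$ for $\sigma\in\mathbb Z_K$.
- Each triple $(a,\rho,v)$ is an *auxiliary cell*, with two states $(a,\rho,v,\pm)$.

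For a distribution $\mu$ on states, define the linear forms
$$u_a(\rho,v)=\frac{k|R||V|}{\gamma}\,\mu(a,\rho,v,+),\qquad\tilde\mu(\rho,h,\sigma)=\frac{|R||\mathcal H|}{1-\gamma}\,\mu(\rho,h,\sigma).$$
We want the data to say exactly the following about $\mu=P(\cdot\,|A=a)$:

- **(S1)** The main cells share mass $1-\gamma$ equally, and the auxiliary cells share mass $\gamma$ equally.
- **(S2)** $Bu_{a'}=b_\Phi$ for $a'=a$, and $Bu_{a'}=0$ for $a'\ne a$.
- **(S3)** For all $\rho,h,\sigma$,
$$\tilde\mu(\rho,h,\sigma)-\lambda\sum_{a',v:\ h(v)+a'T=\sigma}u_{a'}(\rho,v)=\frac{1-\lambda}K.$$

The left-hand sides depend on neither $a$ nor $\Phi$.

**Sensor.** With probability $1-\gamma/\ell$, the sensor reports the cell of $x$. Otherwise it picks one of the left-hand sides in (S2) and (S3) uniformly at random, rescaled to the form $\sum_xf(x)\mu(x)$ with $|f|\le1$. It reports the index of this form and a random sign with mean $f(x)$.

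The law of $Y$ determines the cell masses and the values of the forms, and is determined by them. Let $Q_\Phi$ make $A$ uniform and give $Y$, conditional on $a$, the law prescribed by (S1)–(S3). It is computable from $\Phi$ in polynomial time.

Suppose $\Phi$ has exactly one satisfying assignment. Condition (S2) forces $u_{a'}=0$ for $a'\ne a$. So the members of $\mathcal S$ correspond to choices of one nonnegative solution $u^a$ of $Bu=b_\Phi$ for each action $a$. Given $a$ and a main cell $(\rho,h)$, the state is generated as follows:

- with probability $\lambda$, draw $v$ from $u^a(\rho,\cdot)$ and put $\sigma=h(v)+aT$;
- otherwise, draw $\sigma$ uniformly.

Let $P_\Phi$ be the member with $u^a=u^*$ for all $a$. Let $\mathcal P_n$ consist of the $P_\Phi$ for all such formulas $\Phi$.

**Proof of (a).** In the cell $(\rho,h)$, call $\sigma=h(v^*_\rho)+aT$ the *cue* for action $a$. Fix $P\in\mathcal S$ and put $\theta_{a,\rho}=u^a(\rho,v^*_\rho)$.

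Define an idealized distribution $\bar P$ as follows. The triple $(a,\rho,h)$ is uniform. With probability $\lambda\theta_{a,\rho}$, the value $\sigma$ is the cue for $a$. Otherwise it is uniform on the $K-k$ values that are not cues.

The total variation distance between $P$ and $\bar P$ is at most
$$\gamma+\frac1d+\sqrt{K/d}+\gamma\le4\gamma.\tag{7}$$
The first term accounts for the auxiliary states, and the second for the exceptional $\rho$ in Lemma 2(ii). The third is (6), applied to $u^a(\rho,\cdot)$ with $v^*_\rho$ removed. The fourth moves the uniform mass off the cues.

Define a policy $\pi^\dagger$ that does not depend on $P$. At the cue for $a$, it plays $a$ with probability $1-\gamma$ and a uniform action otherwise. At all other states it is uniform.

The cues contribute at most $-\log(1-\gamma)$ to $D(\bar P,\pi^\dagger)$. For fixed $\rho$, the other states contribute $\operatorname{Ent}(1-\lambda\theta_{a,\rho})$, where $a$ is uniform. With $g=\mathbb E_a\theta_{a,\rho}$, convexity of $\psi$ gives
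$$\operatorname{Ent}(1-\lambda\theta_{a,\rho})\le g\psi(1-\lambda)-\psi(1-g\lambda)\le C(\lambda).$$
All entries of $\pi^\dagger$ are at least $\gamma/k$. So (2) and (7) yield
$$D(P,\pi^\dagger)\le C(\lambda)+O(\gamma\log(k/\gamma)).$$

**Proof of (b).** Every $P\in\mathcal S$ has a component of mass $(1-\gamma)(1-\lambda)$ in which $A$ is uniform and independent of $X$. By (1),
$$I_P(A;X|Y)\le\log k-H(P)\le(\lambda+\gamma)\log k.$$
If $\lambda=1$, then $P_\Phi$ charges at most $k$ states in each cell. Hence $H_{P_\Phi}(X|Y)\le\log k+(\gamma/\ell)\log\ell\le\log k+\gamma$.

**Proof of (c).** Suppose $D(P_\Phi,\pi)\le\lambda\log k-\delta$. Let
$$L^*=\mathbb E_{a,\rho,h}\big[-\log\pi(a\mid\rho,h,h(v^*_\rho)+aT)\big].$$
Every policy has log loss at least $\log k$ on the independent component, so
$$L(P_\Phi,\pi)\ge(1-\gamma)\big(\lambda L^*+(1-\lambda)\log k\big).$$
By (2) and (7), with all $\theta_{a,\rho}=1$,
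$$H(P_\Phi)\le(1-\lambda)\log k+O(\gamma\log(k/\gamma)).$$
Together these give $L^*\le\log k-\delta/2$.

Define the efficiently computable scores
$$s_\rho(v)=\mathbb E_{a,h}\,\pi(a\mid\rho,h,h(v)+aT)-1/k,\qquad V_\rho=\{v:s_\rho(v)\ge\zeta\}.$$
Jensen's inequality gives $\mathbb E_\rho s_\rho(v^*_\rho)\ge(e^{\delta/2}-1)/k\ge2\zeta$. Scores are at most $1$, so $v^*_\rho\in V_\rho$ for at least a $\zeta$ fraction of the $\rho$.

For fixed $\rho$ and $h$, the function $\sigma\mapsto\mathbb E_a\pi(a\mid\rho,h,\sigma+aT)$ takes values in $[0,1]$ and has mean $1/k$. Applying (6) to the uniform distribution on a nonempty $V_\rho$ gives $\zeta\le\sqrt{K/|V_\rho|}$. Thus $|V_\rho|\le K/\zeta^2$.

Let $g(\rho,\cdot)$ be uniform on $V_\rho$, or arbitrary if that set is empty. By (5),
$$\mathbb E_\rho\,g(\rho,v^*_\rho)\ge\zeta^3/K\ge1/d,$$
so Lemma 2(iii) recovers the assignment.

A method as in (c) therefore solves uniquely satisfiable 3-CNF formulas in randomized polynomial time. On other formulas we stop it at its time bound, and we verify any assignment it produces. By Valiant and Vazirani (1986), such an algorithm implies $\mathrm{NP}=\mathrm{RP}$. ∎

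**Corollary 1.** For the lower bounds, take rational $\lambda\uparrow\Lambda(\varepsilon)$ and $0<\delta\le\varepsilon-C(\lambda)$ with $\delta\to0$. The upper bounds follow from Proposition 1 and from the uniform policy. ∎

**Corollary 2.** Take $k=2$, $\lambda$ of order $n^{-c/(3\log\log n)}$, and $\delta=\lambda^2$. The radius is at most $2\lambda^2$, while error $\lambda/2$ cannot be guaranteed. Since $\ell\le n^{O(1)}$, the ratio $1/(4\lambda)$ has the claimed size. ∎

**Remark (Full support).** EG assume full support by default, and this can be arranged. Mix both the sensor and $P_\Phi$ with uniform distributions, at weight $2^{-n^{c_2}}$ for a large constant $c_2$.

For a given true distribution, mixing the sensor does not change $\mathcal S$. Mixing $P_\Phi$ perturbs only the right-hand sides of a linear system of polynomial bit length. By the error bound of Hoffman (1952), every new solution is within $2^{-n}$ of an old one. Parts (a) and (b) survive by continuity, because $\pi^\dagger\ge\gamma/k$. Part (c) survives because the mixed distribution dominates $(1-2^{-n^{c_2}})P_\Phi$.

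### C Proof of Lemma 2

Symbols introduced in this section are local to it. Let $\mathbb F$ be a prime field of size $q\in[d^{c_3},2d^{c_3}]$, for a large absolute constant $c_3$. Since $d^m\le2^mn$, we have $q^{O(m)}=n^{O(1)}$. Also $m=d^{o(1)}$. Degree means total degree unless stated otherwise.

#### C.1 Tools

We use two published results.

**Line–point test** (Harsha, Kumar, Saptharishi and Sudan 2023, Theorem 1.5). There is an absolute constant $\tau>0$ such that the following holds in every dimension. Suppose each line is assigned a polynomial of degree at most $D$, and $f$ agrees with it at a random point of a random line with probability at least $\epsilon$. If $\epsilon>\epsilon_0>(D/q)^\tau$, then $f$ agrees with some polynomial of degree at most $D$ on at least an $\epsilon-\epsilon_0$ fraction of all points.

**List decoding** (Sudan, Trevisan and Vadhan 2001, Theorem 29). Let $f:\mathbb F^m\to\mathbb F$, and let $\epsilon$ exceed a suitable absolute constant times $\sqrt{D/q}$. In randomized time $\operatorname{poly}(m,D,\log q,1/\epsilon)$ one can list efficient programs with oracle access to $f$. With high probability, the list includes a program for each polynomial of degree at most $D$ that has agreement at least $\epsilon$ with $f$.

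The first result has the following list form, obtained by a standard argument.

**Lemma 3.** *Give each point $z$ of a vector space over $\mathbb F$ a set $\mathcal A(z)\subseteq\mathbb F$ of size at most $d$. There is a set $\mathcal L$ of at most $8d^5$ polynomials of degree at most $d^3$ with the following property. For any univariate polynomials $g_{a,a'}$ of degree at most $d^3$, and for uniform vectors $a,a'$ and uniform $s\in\mathbb F$,*
$$\Pr\Big[g_{a,a'}(s)\in\mathcal A(a+sa')\setminus\{N(a+sa'):N\in\mathcal L\}\Big]\le d^{-3}.$$

*Proof.* Cover the sets by $d$ functions. It then suffices to treat $\mathcal A(z)=\{f(z)\}$, with list size $8/\epsilon$ and error $\epsilon=d^{-4}$.

Let $\mathcal L$ contain the polynomials of degree at most $d^3$ that have agreement at least $\epsilon/4$ with $f$. Two of them agree on at most a $d^3/q$ fraction of points, so inclusion–exclusion gives $|\mathcal L|\le8/\epsilon$. Let $\Omega$ be the set of points where $f$ equals some member of $\mathcal L$. Define $f'$ to be $z_1^{d^3+1}$ on $\Omega$ and $f$ elsewhere.

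Suppose the probability in question exceeds $\epsilon$. Discard the case $a'=0$ and choose the best polynomial for each line. Then $f'$ passes the line–point test with probability at least $3\epsilon/4$, so it has agreement at least $\epsilon/2$ with some $N$ of degree at most $d^3$. At most $(d^3+1)/q\le\epsilon/4$ of this agreement lies in $\Omega$. Hence $N\in\mathcal L$ and $N$ agrees with $f$ somewhere outside $\Omega$, a contradiction. ∎

#### C.2 A polynomial that is unique

Say that $f$ *has box* $e=(e_1,e_2,\dots)$ if $\deg_{x_i}f\le e_i$ for all $i$. Its *reverse* is $f^e(x)=x^ef(1/x)$, with inverses taken coordinatewise. For polynomials $f$ and $g$, the identity $g(x)=x^ef(1/x)$ holds exactly when $f$ has box $e$ and $g=f^e$.

Define $\operatorname{Pal}_e(f)(x,x_0)=f(x)+x_0f^e(x)$. A polynomial $N$ satisfies
$$N(x,x_0)=x_0\,x^e\,N(1/x,1/x_0)\tag{8}$$
exactly when $N=\operatorname{Pal}_e(f)$ for some $f$ with box $e$. In that case $f=N(\cdot,0)$.

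Let $E=\{0,\dots,d-1\}$ and $\nu=3m+3$. Index the variables of $\Phi$ by points of $E^m$. A tuple $\xi=(x,x',x'',c,c',c'')\in E^\nu$ represents the constraint
$$(w(x)-c)(w(x')-c')(w(x'')-c'')=0.$$
Such tuples express the clauses. The tuples $(x,x,x,0,1,1)$ make $w$ Boolean, and the tuples $(x,x,x,0,0,0)$ set unused indices to zero. Let $\varphi$ be the polynomial with individual degrees below $d$ that equals, on $E^\nu$, the indicator of all these constraints.

Let $w$ have individual degrees below $d$, and put $\Pi(t)=\prod_{i\in E}(t-i)$. Then $w$ extends a satisfying assignment exactly when there are polynomials $U_i$ with
$$\varphi(\xi)(w(x)-c)(w(x')-c')(w(x'')-c'')=\sum_{i=1}^\nu\Pi(\xi_i)U_i(\xi).\tag{9}$$
Require $U_i$ to have degree at most $d-1$ in each of $\xi_1,\dots,\xi_{i-1}$, and at most $2d$ in each other variable. Successive division by $\Pi(\xi_1),\dots,\Pi(\xi_\nu)$ shows that such $U_i$ then exist and are unique.

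Regard $w$ as a polynomial in $\xi$, with box $(d-1,\dots,d-1,0,\dots,0)$. List $w,U_1,\dots,U_\nu$ and their reverses as $f_1,\dots,f_{2\nu+2}$. Interpolate them into one polynomial $f$ with $f(\xi,i)=f_i(\xi)$ and box $(2d,\dots,2d,2\nu+1)$. Put $N_0^*=\operatorname{Pal}(f)$ for this box. Its degree is at most $d_0=d^2$.

The *level-0 identities* for a polynomial $N$ are (8), the $\nu+1$ reversal identities, and (9), with $f_i(\xi)$ read as $N(\xi,i,0)$. If $\Phi$ has exactly one satisfying assignment, then $N_0^*$ is the only polynomial that satisfies them all. Evaluating the identities at a point takes $O(m)$ values of $N$ and one value of $\varphi$.

#### C.3 The linear system

Let $J=\lceil\log_2\log_2d\rceil+2=O(m)$. Round $j=0,\dots,J-1$ starts with a polynomial $N_j^*$ of degree at most $d_j$ and has three steps. All draws are uniform and independent.

1. Draw a point $\beta_j$ with nonzero coordinates. The *marked points* $z_{j,1},\dots,z_{j,\kappa_j}$ are those needed to evaluate the level-$j$ identities at $\beta_j$, together with nine points inherited from round $j-1$ if $j\ge1$. Let $y_j$ be the vector of values of $N_j^*$ at the marked points.

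2. Draw vectors $a_j,a_j'$. Let $\Pi_j(t)=\prod_{i=1}^{\kappa_j}(t-i)$. Let $\chi_j$ and $I_j$ have degree below $\kappa_j$, with $\chi_j(i)=z_{j,i}$ and $I_j(i)=y_{j,i}$. Define the surface
$$\Gamma_j(t,s)=\chi_j(t)+\Pi_j(t)(a_j+sa_j').$$
Then $N_j^*\circ\Gamma_j-I_j$ is divisible by $\Pi_j$. The quotient has individual degrees below $e_j^2$, where $e_j=\lfloor\sqrt{\kappa_jd_j}\rfloor+1$. It therefore equals $f(t,t^{e_j},s,s^{e_j})$ for a unique $f$ with box $(e_j-1,e_j-1,e_j-1,e_j-1)$. Put $N^*_{j+1}=\operatorname{Pal}(f)$ and $d_{j+1}=4e_j$. Thus
$$N^*_j(\Gamma_j(t,s))=I_j(t)+\Pi_j(t)\,N^*_{j+1}(t,t^{e_j},s,s^{e_j},0).\tag{10}$$
The only level-$(j+1)$ identity is (8) for this box.

3. Draw nine pairs $(t,s)$ that are *admissible*, meaning $\Pi_j(t)\ne0$. The next round inherits the points $(t,t^{e_j},s,s^{e_j},0)$.

We have $\kappa_0=O(m)$ and $\kappa_j=11$ for $j\ge1$. Also $d_{j+1}\le8\sqrt{\kappa_jd_j}$. Hence $d_j\le d^2$ for all $j$, and $d_J=O(1)$.

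Let $\rho$ record all the draws, and let $R$ be its range. Let $\omega_{j+1}$ record the draws made before step 3 of round $j$, and let $\omega_0$ be empty. Then $N_j^*$ depends only on $\omega_j$.

A *view* $v\in V$ consists of claimed values for:

- the vectors $y_0,\dots,y_{J-1}$;
- the $O(1)$ coefficients of the polynomial $f$ with $N_J^*=\operatorname{Pal}(f)$;
- the value of $\varphi$ needed at $\beta_0$.

Let $v_\rho^*$ be the view with the true values. Both $\rho$ and $v$ consist of $O(m)$ field elements, so $R$ and $V$ have polynomial size. Also $|R|\ge(q-1)^m\ge n$.

Given $\rho$, a view makes three kinds of *claims*, each with an *address*:

- the vector $y_j$, with address $\omega_{j+1}$;
- the polynomial $N_J^*$, with address $\omega_J$;
- for each of the nine pairs of round $j$, the value of $N_j^*$ at $z=\Gamma_j(t,s)$, computed from the right side of (10), with address $(\omega_j,z)$.

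The system $Bu=b_\Phi$ imposes four conditions.

1. Each $u(\rho,\cdot)$ has total mass $1$.
2. Views whose claimed values fail a level-$j$ identity at $\beta_j$, for some $j<J$, have mass $0$.
3. For each $\rho$ and each $c\in\mathbb F$, the views claiming $\varphi$-value $c$ have total mass $1$ if $c$ is correct and $0$ otherwise.
4. Any two claims of the same kind and address, for the same or different $\rho$, have the same distribution.

Only the right-hand sides of condition 3 depend on $\Phi$. The true views satisfy all four conditions, which proves (i).

#### C.4 Proof of (ii)

Fix a solution $u\ge0$. For each kind of claim and each address, call a value *popular* if its probability is at least $1/d$. There are at most $d$ popular values.

For $j<J$, apply Lemma 3 to the sets $\mathcal A(z)$ of popular values at the addresses $(\omega_j,z)$. Call the resulting list $\mathcal L_j^+$. Let $\mathcal L_j$ contain those of its members that satisfy the level-$j$ identities. Let $\mathcal L_J$ contain the popular polynomials at address $\omega_J$. Each list with index $j$ depends only on $\omega_j$ and has size at most $8d^5$.

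Say that a bivariate polynomial $G$ *fits* an admissible pair $(t,s)$ if $G(t,s)$ is popular at $(\omega_j,\Gamma_j(t,s))$. We bound three bad events for each round $j$.

**(E1)** *Some $G$ of degree at most $d^3$ fits at least a $1/d$ fraction of the admissible pairs, but differs from $N\circ\Gamma_j$ for every $N\in\mathcal L_j^+$.*

Condition on everything drawn before $a_j,a_j'$. Choose one such $G$ whenever one exists. Each $N\circ\Gamma_j$ has degree at most $d^4$. So $G$ coincides with one of them on at most an $8d^9/(q-\kappa_j)\le1/(2d)$ fraction of the admissible pairs.

For each fixed admissible $t$, the map $s\mapsto\Gamma_j(t,s)$ is a uniformly random parametrized line. Apply Lemma 3 to the polynomials $G(t,\cdot)$ and average over $t$. This gives $\Pr[\mathrm{E1}]/(2d)\le d^{-3}$, so $\Pr[\mathrm{E1}]\le2d^{-2}$.

**(E2)** *Some member of $\mathcal L_j^+\setminus\mathcal L_j$ passes the level-$j$ identities at $\beta_j$.*

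After clearing denominators, a violated identity is a nonzero polynomial of degree at most $d^4$. The point $\beta_j$ is independent of $\omega_j$. So $\Pr[\mathrm{E2}]\le8d^9/(q-1)\le d^{-3}$.

**(E3)** *Some candidate fits less than a $1/d$ fraction of the admissible pairs, but fits all nine sampled pairs.*

Here a *candidate* is the right side of (10), formed from a popular value of $y_j$ and a member of $\mathcal L_{j+1}$. Candidates have degree at most $\kappa_j+2e_j^2\le d^3$. There are at most $8d^6$ of them, and they are determined by $\omega_{j+1}$. So $\Pr[\mathrm{E3}]\le8d^6d^{-9}$.

The probability of any bad event in any round is at most $3Jd^{-2}\le1/d$. Fix $\rho$ with no bad event, and let $u(\rho,v)\ge1/d$. All claims of $v$ are popular, $v$ passes every identity check, and its $\varphi$-value is correct. We show that $v=v^*_\rho$.

*Descending step.* Let $N_J\in\mathcal L_J$ be the polynomial claimed by $v$. Suppose we have $N_{j+1}\in\mathcal L_{j+1}$ that matches the values $v$ gives at the points inherited from round $j$. Form the candidate $G$ from $N_{j+1}$ and the vector $y_j$ claimed by $v$.

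This candidate fits all nine sampled pairs. Since E3 and E1 do not occur, $G=N_j\circ\Gamma_j$ for some $N_j\in\mathcal L_j^+$. Setting $t=1,\dots,\kappa_j$ shows that $N_j$ takes the values claimed by $v$ at all marked points. So $N_j$ passes the identities at $\beta_j$. Since E2 does not occur, $N_j\in\mathcal L_j$.

*Ascending step.* By uniqueness at level $0$, we have $N_0=N_0^*$. Suppose $N_j=N_j^*$. Then $v$ claims the true $y_j$, and comparing $G$ with (10) gives
$$N_{j+1}(t,t^{e_j},s,s^{e_j},0)=N^*_{j+1}(t,t^{e_j},s,s^{e_j},0).$$
Both $N_{j+1}$ and $N^*_{j+1}$ satisfy (8) for the same box, and the substitution is injective on that box. Hence $N_{j+1}=N^*_{j+1}$. By induction every entry of $v$ is true, which proves (ii).

#### C.5 Proof of (iii)

The view $v^*_\rho$ contains $w(x)$, where $x$ consists of the first $m$ coordinates of $\beta_0$ and is uniform on $(\mathbb F^*)^m$.

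For each such $x$, sample $\rho$ conditional on $x$, sample $v$ from $g(\rho,\cdot)$, and record the claimed value of $w(x)$. Fill in the other points of $\mathbb F^m$ arbitrarily. The expected agreement of this table with $w$ is at least $(1-1/q)^m/d\ge1/(2d)$. So the agreement is at least $1/(4d)$ with probability at least $1/(4d)$.

The polynomial $w$ has degree at most $md$, so list decoding applies. Evaluate each listed program on $E^m$ and test the resulting assignment against $\Phi$. Repeating $O(d)$ times finds the assignment with probability at least $1/2$. ∎
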